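\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}

\newcommand{\FV}{\mathrm{FV}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\acc}{\mathrm{Acc}}
\newcommand{\PCC}{\mathrm{PCC}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\A}{\Rightarrow}
\newcommand{\ab}{\to_\beta}
\newcommand{\ai}{\to_{\mathrm{i}}}
\newcommand{\ah}{\to_{\mathrm{h}}}
\newcommand{\ach}{\to_{\mathrm{C}}}

\begin{document}

\title{Higher-order dependency pairs\\ without reducibility candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Blanqui's dependency pair
theorem for admissible rules on simply typed $\lambda$-terms. A single
lemma on the first head step of a reduction replaces the theory of
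reducibility candidates. We read the theorem with base-type rules,
$\beta$-steps inside chains and ranked base types, and show that it is
false if one of these conventions is dropped.
\end{abstract}

\section{Introduction}

Let $\cR$ be a first-order rewrite system, and call a symbol {\em
defined} if it heads a left-hand side. A dependency pair $(l,u)$
consists of the left-hand side of a rule $l\to r$ and a subterm $u$ of
$r$ with a defined head. By a theorem of Arts and Giesl \cite{AG}, a
non-terminating system has an infinite chain of such pairs. Two moves,
repeated forever, produce this chain: choose a smallest
non-terminating subterm, and follow an infinite reduction up to its
first step at the top.

Blanqui \cite[Theorem 4]{B06} extended the result to the union of
$\beta$-reduction and simply typed rules. His proof is a lexicographic
induction containing a second induction, on the nesting of calls. It
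imports eight properties of Tait's computability \cite{Tait}. The
theory behind them \cite[Section 3]{Bhorpo} involves neutral terms, a
lattice of reducibility candidates, and separate inductions on
reductions for $\beta$-redexes and for undefined symbols.

Kusakari, Isogai, Sakai and Blanqui \cite{KISB}, following \cite{KS},
keep the two first-order moves and apply them to non-computable terms.
They rewrite $\beta$-normal terms and identify computability at base
types with termination, which excludes rules that take a function out
of a data structure. Fuhs and Kop \cite{FK} allow such rules as well
as explicit $\beta$-steps, using a fixpoint on reducibility
candidates. Candidates are also the basis of the extension to
dependent types in \cite{BGH}.

We follow the outline of \cite{KISB}. The simplification is to take
the fixpoint on a plain set of {\em errors}, which has no closure
condition to satisfy. Non-computability is then always witnessed by
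one reduction sequence, which is infinite or meets an error. Cutting
this sequence at its first head step deals at once with variables,
undefined symbols, abstractions and defined symbols. We need no
candidates, no neutral terms, no induction on reductions and no
measure on calls. The only outside result used in the proof is that a
monotone map on a complete lattice has a fixpoint \cite{Tarski}.

The ingredients have their own history. Testing a term on sequences of
arguments is found in \cite{Parigot}, and testing for errors in
\cite{VM}. Accessible arguments and their treatment by a fixpoint come
from \cite{BJO,Bhorpo}. For infinite $\beta$-reductions, the cut at
the first head step is standard; see for instance
\cite[Lemma 3.1]{DN}.

\medskip
From now on, terms are simply typed $\lambda$-terms with function
symbols, taken modulo $\alpha$-conversion. A rule $l\to r$ of $\cR$ is
a pair of terms of the same type such that $l=f\vec l$ and
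$\FV(r)\subseteq\FV(l)$. We write $\to$ for ${\ab}\cup{\to_\cR}$. We
use syntactic matching, and explain at the end of Section
\ref{sec-adm} the one change needed for matching as in Combinatory
Reduction Systems (CRSs) \cite{KOR}.

A term has a unique form $h\vec t$, where the {\em head} $h$ is a
variable, a symbol or an abstraction. A step from $h\vec t$ is {\em
inner}, written $\ai$, if it takes place in an argument $t_j$ or in
the body of an abstraction $h$. The other steps are the {\em head
steps}
\[
(\lambda x\,u)\,v\,\vec w\ \ah\ u\{x\mapsto v\}\,\vec w
\qquad\text{and}\qquad
(l\sigma)\,\vec w\ \ah\ (r\sigma)\,\vec w .
\]

An occurrence of a base type in a type is {\em positive} if it lies in
the left operand of an even number of arrows, and {\em negative}
otherwise. Fix an ordinal rank $\rk(B)$ for each base type $B$. For
$f:\vec T\A B$, the $i$-th argument is {\em accessible}, written
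$i\in\acc(f)$, if the base types occurring positively in $T_i$ have
rank at most $\rk(B)$, and those occurring negatively have rank less
than $\rk(B)$. This is the notion of \cite[Definition 15]{B16} and
\cite{FK}. With one base type, it is also that of \cite{B06}.

The printed statement of \cite{B06} needs three conventions. Its proof
uses two of them tacitly: rules have base type, and the inner steps of
a chain include $\beta$-steps. The third is the ranking of base types.
Section \ref{sec-ex} shows that none can be omitted.

\section{Computable terms}

\begin{dfn}[Computability]
Let $E$ be a set of terms, called errors. A reduction sequence,
possibly of length zero, {\em fails} if it is infinite or contains an
error. A term $t$ is {\em $E$-computable} if no sequence starting from
a term $t\vec u$ fails, where $\vec u$ ranges over the possibly empty
lists of $E$-computable terms of suitable types.
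\end{dfn}

This is a recursion on types, since the types of $\vec u$ are smaller
than that of $t$.

\begin{lem}\label{lem-fix}
There is a set $E$ such that
\begin{equation}\label{eq-E}
E=\{f\vec t\mid \text{some $t_i$ with $i\in\acc(f)$ is not
$E$-computable}\}.
\end{equation}
\end{lem}

\begin{proof}
Let $E_B$ be the set of errors with a type of the form $\vec T\A B$.
Suppose that $E_A\subseteq E'_A$ for every $A$ occurring positively in
$T$, and $E'_A\subseteq E_A$ for every $A$ occurring negatively in
$T$. Then $E'$-computability implies $E$-computability at type $T$, by
induction on $T=\vec T\A B$. Indeed, $E$-computable arguments are
$E'$-computable, by the induction hypothesis with $E$ and $E'$
exchanged, and a sequence from $t\vec u$ that fails for $E$ also fails
for $E'$, since $E_B\subseteq E'_B$.

So the $B$-component of the right-hand side of (\ref{eq-E}) depends
only on the sets $E_A$ with $\rk(A)\le\rk(B)$, and is monotone in
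those with $\rk(A)=\rk(B)$. We can therefore solve (\ref{eq-E}) rank
by rank, taking each time a fixpoint in a product of powersets.
\end{proof}

We fix such a set $E$ and simply say {\em computable}. Ranks play no
further role. Directly from the definition, computable terms
terminate, and they are closed under reduction and under application
to computable terms. They are not errors, so their accessible
arguments are computable. We use these facts freely.

\begin{lem}[First head step]\label{lem-head}
Let $h\vec t$ be a non-computable term with computable arguments
$\vec t$. If $h$ is an abstraction, assume that its body terminates.
Then $h\vec t\,\vec u\ai^*\ah w$ for some computable $\vec u$ and
non-computable $w$.
\end{lem}

\begin{proof}
Take a failing sequence from $h\vec t\,\vec u$, with $\vec u$
computable. Inner steps alone cannot go on forever, since they act on
finitely many terminating terms. Nor can they meet an error, since the
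arguments stay computable. So the sequence has a first head step, and
what follows this step still fails.
\end{proof}

\begin{lem}\label{lem-comp}
\leavevmode
\begin{enumerate}
\item[(a)] Variables and undefined symbols are computable.
\item[(b)] If $u\{x\mapsto v\}$ is computable for every computable
$v$, then so is $\lambda x\,u$.
\item[(c)] If $t:T\A U$ and $tv$ is computable for every computable
$v:T$, then so is $t$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) follows from Lemma \ref{lem-head}, since these heads allow no head
step.

(b) Taking $v=x$ shows that $u$ terminates. If $\lambda x\,u$ is not
computable, Lemma \ref{lem-head} gives
$(\lambda x\,u)\,v\,\vec v\ai^*\ah w$ with $v,\vec v$ computable and
$w$ not. But $w$ is a reduct of the computable term
$u\{x\mapsto v\}\,\vec v$.

(c) Only the empty list of arguments remains to be tested. By
(\ref{eq-E}), applying each term of a failing sequence from $t$ to a
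variable $x$ would give a failing sequence from the computable term
$tx$.
\end{proof}

\section{Admissible rules}\label{sec-adm}

The first-order argument uses that a matching substitution
terminates when the matched arguments do. Admissibility is the
condition that gives the same for computability.

\begin{dfn}[Admissible rules \cite{B00,B06}]
The set $\PCC(\vec l)$ is the least set $P$ such that, for all
variables $y\notin\FV(\vec l)$:
\begin{center}
\begin{tabular}{ll}
(arg) & $l_i\in P$;\\
(acc) & if $g\vec u\in P$ and $i\in\acc(g)$, then $u_i\in P$;\\
(lam) & if $\lambda y\,u\in P$, then $u\in P$;\\
(app-left) & if $uy\in P$ and $y\notin\FV(u)$, then $u\in P$;\\
(app-right) & if $yu\in P$, $y:U\A\vec T\A U$ and $y\notin\FV(u)$,
then $u\in P$.
\end{tabular}
\end{center}
We call $f\vec l\to r$ {\em admissible} when all free variables of $r$
belong to $\PCC(\vec l)$.
\end{dfn}

We regard a substitution as a finite map, in which bindings
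$x\mapsto x$ are allowed. In an instance $l\sigma$ of a left-hand
side, we take $\dom(\sigma)=\FV(l)$. An {\em extension} of $\sigma$ is
a substitution $\theta$ that agrees with $\sigma$ on $\dom(\sigma)$
and sends all other variables to computable terms. By Lemma
\ref{lem-comp}(a), $\sigma$ is one of its extensions. If $\theta$ is
an extension, $y\notin\dom(\sigma)$ and $v$ is computable, then
redefining the image of $y$ as $v$ gives an extension $\theta_y^v$.

The next lemma and the idea of its proof are those of
\cite[Lemma 2]{B06}.

\begin{lem}\label{lem-adm}
Let $f\vec l\to r$ be admissible and $\vec l\sigma$ computable. Then
$x\sigma$ is computable for every $x\in\FV(r)$.
\end{lem}

\begin{proof}
It is enough to check that the five clauses hold for the set of terms
$u$ such that $u\theta$ is computable for all extensions $\theta$ of
$\sigma$.
\begin{description}
\item[\rm(arg)] We have $l_i\theta=l_i\sigma$.
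\item[\rm(acc)] The term $u_i\theta$ is an accessible argument of
$(g\vec u)\theta$.
\item[\rm(lam)] The term $u\theta$ is a reduct of
$((\lambda y\,u)\theta)(y\theta)$.
\item[\rm(app-left)] For every computable $v$, the term
$(u\theta)v=(uy)\theta_y^v$ is computable. Apply Lemma
\ref{lem-comp}(c).
\item[\rm(app-right)] By Lemma \ref{lem-comp}(b), repeated,
$K=\lambda x\lambda\vec z\,x$ is computable. Hence so is
$((yu)\theta_y^K)\,\vec z=K(u\theta)\,\vec z$, which reduces to
$u\theta$.\qedhere
\end{description}
\end{proof}

In CRS matching, a free variable $F$ of $l$ has an arity $k$ and
occurs in the form $Fy_1\ldots y_k$, with distinct bound $y_j$. Its
value has the form $\lambda z_1\ldots\lambda z_k\,w$, and these $k$
redexes are contracted when $l$ is instantiated. In the proof above,
read $u\theta$ accordingly, contracting $j$ redexes at each
$Fy_1\ldots y_j$ with $j\le k$. Only (app-left) changes, in the case
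where $uy$ has this form. Then $u\theta$ is an abstraction
$\lambda z\,w'$ and $(uy)\theta_y^v=w'\{z\mapsto v\}$, so we apply (b)
instead of (c). Nothing else in the paper is affected, since $\to$
still preserves types and is stable by context and substitution.

\section{Dependency chains}

The {\em parts} of a term $h\vec u$ are the term itself, the parts of
each $u_j$ and, if $h$ is an abstraction, the parts of its body. A
{\em call} is a part with a defined head. The calls are thus the
subterms at the full application positions of \cite{B06}. We name the
bound variables of a rule apart from its free variables.

\begin{dfn}[Dependency pairs]
A {\em dependency pair} is a pair $(l,u)$ where $l\to r\in\cR$ and $u$
is a call of $r$. We write $s\ach t$ if $s\ai^*l\sigma$ and
$t=u\sigma$ for some dependency pair $(l,u)$ and some $\sigma$.
\end{dfn}

A term is {\em minimal} if it is not computable, its head is a defined
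symbol and its arguments are computable.

\begin{lem}\label{lem-call}
Let $r$ be a term with no bound variable in $\dom(\sigma)$, such that
$x\sigma$ is computable for every $x\in\FV(r)$. If $r\sigma$ is not
computable, then $u\theta$ is minimal for some call $u$ of $r$ and
some extension $\theta$ of $\sigma$.
\end{lem}

\begin{proof}
Take a smallest part $u=h\vec u$ of $r$ such that $u\theta$ is not
computable for some extension $\theta$. The terms $\vec u\theta$ are
computable, so $h\theta$ is not. Hence $h$ is not a variable, by the
assumptions on $\sigma$ and $\theta$, and not an undefined symbol, by
Lemma \ref{lem-comp}(a). If $h=\lambda y\,w$, then $w\theta_y^v$ is
computable for every computable $v$, by the choice of $u$, and this
contradicts Lemma \ref{lem-comp}(b). So $h$ is defined.
\end{proof}

\begin{thm}[Blanqui]\label{thm-dp}
Let $\cR$ be a set of admissible rules of base type. Suppose that
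\begin{enumerate}
\item[$(*)$] each call $u$ in the right-hand side of a rule $l\to r$
has the type of $l$ and satisfies $\FV(u)\subseteq\FV(r)$.
\end{enumerate}
If $\ach$ terminates, and in particular if ${\ab}\cup{\ach}$ does,
then ${\ab}\cup{\to_\cR}$ terminates.
\end{thm}

\begin{proof}
Suppose that some term does not terminate. It is not computable, so
Lemma \ref{lem-call}, with the empty substitution, gives a minimal
term $s_0$.

Given a minimal term $s_n$, Lemma \ref{lem-head} provides a rule
$l\to r$ and a reduction
\[
s_n\,\vec v\ \ai^*\ (l\sigma)\,\vec w\ \ah\ (r\sigma)\,\vec w,
\]
where $\vec v$ is computable and the last term is not. The arguments
of $(l\sigma)\,\vec w$ are reducts of computable terms, hence
computable. Thus $r\sigma$ is not computable while, by Lemma
\ref{lem-adm}, $x\sigma$ is computable for every $x\in\FV(r)$. Lemma
\ref{lem-call} gives a call $u$ of $r$ and an extension $\theta$ of
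$\sigma$ such that $s_{n+1}=u\theta$ is minimal.

Since $l$ has base type, $\vec w$ is empty. By $(*)$, $s_{n+1}$ equals
$u\sigma$ and has base type, so $\vec v$ is empty for $n\ge1$.
Therefore $s_1\ach s_2\ach\cdots$.
\end{proof}

Base types and $(*)$ are used only in the last paragraph. For
arbitrary admissible rules, the same proof shows that $\to$ terminates
if the following relation does: $s$ is related to $u\theta$ whenever
$s\vec v\ai^*(l\theta)\vec w$ for some dependency pair $(l,u)$ and
some $\theta$, $\vec v$, $\vec w$. This allows calls with bound
variables or missing arguments, as do the criteria of \cite{FK,BGH}.

The criterion by reduction pairs also follows. Under the assumptions
on $\cR$ of Theorem \ref{thm-dp}, let $\ge$ be a quasi-ordering
containing $\to$, and let $>$ be a well-founded relation such that
$s\ge t>w$ implies $s>w$. If $l\sigma>u\sigma$ for all instances of
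dependency pairs, then $\ach$ is included in $>$, and so $\to$
terminates.

\section{Counterexamples}\label{sec-ex}

We finally justify the three conventions of the introduction. Each
system below drops one of them, satisfies the other hypotheses of
Theorem \ref{thm-dp}, and does not terminate. In each case, a sequence
for ${\ab}\cup{\ach}$ contains at most one chain step, so this
relation terminates.

\paragraph{Chains without $\beta$-steps.}
Let $b:o$ and $I=\lambda x^o\,x$, and take the rules
\[
f\,b\to f\,(g\,I),\qquad g\,F\to F\,b .
\]
They give the loop $f\,b\to f\,(g\,I)\to f\,(I\,b)\to f\,b$. No
$\cR$-step produces $f\,b$. So, if chains use only inner $\cR$-steps,
as printed in \cite{B06}, the only chain steps go from $f\,b$ to the
$\beta$-normal terms $f\,(g\,I)$ and $g\,I$.

\paragraph{Rules of arrow type.}
Let $a,b:o$ and $c,f,g:o\A o$, and take
\[
f\to(\lambda y\lambda x\,c\,(y\,a))\,g,\qquad g\,a\to f\,b .
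\]
Then $g\,a\to^+c\,(g\,a)$. A chain step ends in $g$ or in $f\,b$, and
neither term reduces to $f$ or to $g\,a$.

\paragraph{Unranked base types.}
In \cite{B06}, an argument of $f:\vec T\A B$ is accessible as soon as
$B$ has no negative occurrence in its type. The arguments of
$c:(B\A A)\A A$ and $d:A\A B$ then both qualify, and the rules
\[
p\,(c\,F)\,y\to F\,y,\qquad q\,(d\,x)\to x
\]
are admissible. They have no dependency pair. Yet
$p\,\omega\,(d\,\omega)$ reduces to itself in three steps for
$\omega=c\,(\lambda y\,p\,(q\,y)\,y)$.

\begin{thebibliography}{99}

\bibitem{AG} T.~Arts and J.~Giesl. Termination of term rewriting using
dependency pairs. {\em Theoret. Comput. Sci.} 236, 2000.

\bibitem{B00} F.~Blanqui. Termination and confluence of higher-order
rewrite systems. In {\em Proc. RTA}, LNCS 1833, 2000.

\bibitem{B06} F.~Blanqui. Higher-order dependency pairs. In {\em Proc.
WST}, 2006. arXiv:1804.08855.

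\bibitem{Bhorpo} F.~Blanqui. (HO)RPO revisited. INRIA Research Report
5972, 2006. arXiv:cs/0609037.

\bibitem{B16} F.~Blanqui. Termination of rewrite relations on
$\lambda$-terms based on Girard's notion of reducibility. {\em
Theoret. Comput. Sci.} 611, 2016. arXiv:1509.00649.

\bibitem{BGH} F.~Blanqui, G.~Genestier and O.~Hermant. Dependency
pairs termination in dependent type theory modulo rewriting. In {\em
Proc. FSCD}, LIPIcs 131, 2019.

\bibitem{BJO} F.~Blanqui, J.-P.~Jouannaud and M.~Okada.
Inductive-data-type systems. {\em Theoret. Comput. Sci.} 272, 2002.

\bibitem{DN} R.~David and K.~Nour. Strong normalization results by
translation. arXiv:0905.2892, 2009.

\bibitem{FK} C.~Fuhs and C.~Kop. A static higher-order dependency pair
framework. In {\em Proc. ESOP}, LNCS 11423, 2019. arXiv:1902.06733.

\bibitem{KOR} J.~W.~Klop, V.~van Oostrom and F.~van Raamsdonk.
Combinatory reduction systems: introduction and survey. {\em Theoret.
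Comput. Sci.} 121, 1993.

\bibitem{KISB} K.~Kusakari, Y.~Isogai, M.~Sakai and F.~Blanqui. Static
dependency pair method based on strong computability for higher-order
rewrite systems. {\em IEICE Trans. Inf. Syst.} E92-D, 2009.
arXiv:1109.5468.

\bibitem{KS} K.~Kusakari and M.~Sakai. Enhancing dependency pair
method using strong computability in simply-typed term rewriting. {\em
Appl. Algebra Engrg. Comm. Comput.} 18, 2007.

\bibitem{Parigot} M.~Parigot. Proofs of strong normalisation for
second order classical natural deduction. {\em J. Symbolic Logic} 62,
1997.

\bibitem{Tait} W.~W.~Tait. Intensional interpretations of functionals
of finite type I. {\em J. Symbolic Logic} 32, 1967.

\bibitem{Tarski} A.~Tarski. A lattice-theoretical fixpoint theorem and
its applications. {\em Pacific J. Math.} 5, 1955.

\bibitem{VM} J.~Vouillon and P.-A.~Melli\`es. Semantic types: a fresh
look at the ideal model for types. In {\em Proc. POPL}, 2004.

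\end{thebibliography}

\end{document}
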